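# Top-k Calibration of Entropy Losses: A Short Proof by Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier is allowed several guesses, its training loss should lead it to the most probable labels. Lapin, Hein and Schiele showed that the truncated top-$k$ entropy loss does so for every number of guesses $s\ge k$. The case $k=1$ is their result that the softmax loss is calibrated for all top-$s$ errors at once. Their proof derives a Bayes optimal classifier and inspects its ranking. In this paper, we give a proof that solves no optimization problem: we take one misranked pair of labels and lower the risk by an exchange between them. The argument needs no separate treatment of ties or zero probabilities. It also gives an explicit gap, and hence calibration in the stronger sense of Yang and Koyejo. Applied to several pairs at once, it yields an excess risk bound that does not depend on $k$, $s$, or the number of classes.

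## 1. Introduction

Benchmarks with many overlapping classes are commonly scored by top-$k$ error, while the classifiers are trained with a surrogate loss. Calibration connects the two: it asks that minimizing the expected surrogate loss also minimizes the expected error.

The central theoretical result of Lapin, Hein and Schiele [1, §2.5], restated in [2, Proposition 13], is that for $m$ classes *the truncated top-$k$ entropy loss is top-$s$ calibrated whenever $k\le s\le m$*. It contains their softmax result as the case $k=1$. Their proof sends the $k-1$ largest scores to infinity and orders the labels with the rearrangement inequality. It then solves the stationarity equations of a softmax problem for the remaining scores. We show that the last two steps can be dropped, since a wrong ranking is ruled out by any competitor with smaller risk.

**Related work.** Calibration was studied for binary losses in [3] and for multiclass losses in [4]. The latter also considers whether optimal scores preserve the order of the class probabilities, and regret bounds for such order-preserving losses are given in [5]. Yang and Koyejo [6] corrected the treatment of ties in [1] and introduced the definition of top-$k$ calibration used below.

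The softmax case has several later proofs, based on Bregman divergences [6], Pinsker's inequality [7], and larger families of convex losses [8, 9]. The Bregman theorem of [6] is applied there to a modification of the truncated loss with additional terms. For the truncated loss itself, we know of no argument other than that of Lapin et al.

Closest in technique are Mao, Mohri and Zhong [10], who bound the top-$k$ regret of the softmax loss by moving exponentiated score between two labels. One of our two moves is a simplified form of that idea. The other is the classical exchange of codewords from source coding [11]. Letting the discarded scores tend to infinity is taken from [1].

| Loss | Calibrated for | Argument in [1] | Gap obtained here |
|---|---|---|---|
| One-vs-all (OVA) logistic | all $s$ | explicit minimizer | $\delta^2/4$ (Prop. 1) |
| OVA smooth hinge | all $s$ | explicit minimizer, by cases | $\min\{\gamma,1/\gamma\}\,\delta^2/4$ (Prop. 1) |
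| Softmax | all $s$ | stationarity equations | $\delta^2/4$ (Prop. 2) |
| Truncated top-$k$ entropy | $s\ge k$ | rearrangement, then stationarity | $\delta^2/4$ (Prop. 2) |

*Table 1: Summary of the results. The gap is a lower bound on the excess risk caused by misranking two labels whose probabilities differ by $\delta$. The smoothing parameter is $\gamma$.*

**Contributions.** Our main contribution is the proof in §2.3, which relies only on the definitions in §2.1. The simplification concerns the full family of truncated losses; for $k=1$ alone, the familiar proof by Gibbs' inequality is also short. The remaining sections are independent additions. They recover the positive OVA results of [1] (§2.2), give an excess risk bound (§3), and show that the condition $s\ge k$ is necessary (§4).

## 2. Calibration by Exchange

Let $\mathcal Y=\{1,\dots,m\}$. We fix an input $x$ and write $p_y=\Pr(Y=y\mid X=x)$. For a loss $L$ and a score vector $g\in\mathbb R^m$, the conditional risk and its infimum are

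$$
R(g)=\sum_{y\in\mathcal Y}p_y\,L(y,g),\qquad R^*=\inf_{g\in\mathbb R^m}R(g).
$$

A **ranking** of $g$ is any permutation $\pi$ with $g_{\pi_1}\ge\dots\ge g_{\pi_m}$. Logarithms are natural.

### 2.1. Bayes Optimality and Misranked Pairs

With $s$ guesses, a classifier predicts $\pi_1,\dots,\pi_s$ and has expected **top-$s$ error** $1-\sum_{r\le s}p_{\pi_r}$. This is the expression from which [1] derives the Bayes error. (Read literally, Eq. (1) of [1] accepts all tied labels, so that a constant vector would never err. As in [6], we allow exactly $s$ guesses.)

We call $g$ **top-$s$ Bayes optimal** if each of its rankings starts with $s$ most probable labels.

**Definition 1** ([6]). *A loss is **top-$s$ calibrated** if for every $p$ there is a $c>0$ such that $R(g)\ge R^*+c$ for all $g$ that are not top-$s$ Bayes optimal.*

This implies the condition of [1], that every minimizer of $R$ is top-$s$ Bayes optimal. It also covers minimizing sequences, which matters because the infimum need not be attained.

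If $g$ is not top-$s$ Bayes optimal, then for some ranking $\pi$ there is a **misranked pair** $(i,j)$:

$$
i\in\{\pi_1,\dots,\pi_s\},\qquad j\in\{\pi_{s+1},\dots,\pi_m\},\qquad \delta:=p_j-p_i>0. \tag{1}
$$

In particular, $g_i\ge g_j$. For fixed $p$, the difference $\delta$ takes only finitely many values. Calibration therefore follows once $R(g)-R^*$ is bounded below by a fixed positive multiple of $\delta^2$.

### 2.2. Smooth OVA Losses

We first illustrate the idea on the OVA scheme with a margin loss $\phi$. Its $m$ binary problems together minimize

$$
R(g)=\sum_y F_y(g_y),\qquad F_y(a)=p_y\,\phi(a)+(1-p_y)\,\phi(-a).
$$

**Proposition 1.** *Let $\phi\ge0$ be convex and nonincreasing, with a $\beta$-Lipschitz derivative and $\kappa:=-\phi'(0)>0$. Then (1) implies $R(g)-R^*\ge\kappa^2\delta^2/(4\beta)$. Hence the OVA scheme is top-$s$ calibrated for all $s$.*

*Proof.* Since $F_i'$ is nondecreasing,

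$$
F_i'(g_i)-F_j'(g_j)\ \ge\ F_i'(g_j)-F_j'(g_j)\ =\ -\delta\big(\phi'(g_j)+\phi'(-g_j)\big)\ \ge\ \kappa\delta .
$$

The last step holds because $\phi'\le0$ and one of $\pm g_j$ is nonpositive. Each $F_y'$ is $\beta$-Lipschitz, so lowering $g_i$ and raising $g_j$ by $t\ge0$ reduces $R$ by at least $\kappa\delta t-\beta t^2$. Take $t=\kappa\delta/(2\beta)$. ∎

The logistic loss has $\kappa=1/2$ and $\beta=1/4$. The smooth hinge loss has $\phi'(a)=-\min\{1,\max\{0,1-a\}/\gamma\}$, so that $\kappa=\min\{1,1/\gamma\}$ and $\beta=1/\gamma$.

### 2.3. Softmax and Truncated Top-k Entropy Losses

The **truncated top-$k$ entropy loss** is

$$
L(y,g)=\log\Big(1+\sum_{l\in\mathcal J_y}e^{g_l-g_y}\Big), \tag{2}
$$

where $\mathcal J_y$ consists of the $m-k$ lowest scoring labels other than $y$. Its value does not depend on how ties are broken. For $k=1$, it is the **softmax loss**. We now prove the main result.

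**Proposition 2.** *The truncated top-$k$ entropy loss is top-$s$ calibrated whenever $1\le k\le s\le m$. More precisely, (1) implies $R(g)-R^*\ge\delta^2/4$.*

*Proof.* For any set $B$ of $m-k+1$ labels, with positive weights $w_y$ of total at most $1$, we have

$$
R^*\ \le\ C(B,w):=-\sum_{y\in B}p_y\log w_y . \tag{3}
$$

Indeed, give the score $\log w_y$ to each $y\in B$ and the score $M$ to all other labels. Replacing $\mathcal J_y$ in (2) by $m-k$ labels from $B\setminus\{y\}$ cannot decrease the loss. So the loss is at most $-\log w_y$ for $y\in B$, and at most $\log(1+e^{-M})$ for $y\notin B$. Letting $M\to\infty$ gives (3).

Now take $B=\{\pi_k,\dots,\pi_m\}$ and $w_y=e^{g_y}/\sum_{l\in B}e^{g_l}$. Then $L(y,g)=-\log w_y$ on $B$ and $L(y,g)\ge0$ elsewhere, so $R(g)\ge C(B,w)$. By (3), it suffices to change $(B,w)$ so that $C$ drops by at least $\delta^2/4$. As $s\ge k$, the label $j$ is ranked after $\pi_k$. Hence $j\in B$ and $w_j\le\frac12$.

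**Case $i\notin B$.** Replace $j$ by $i$, keeping its weight. Then $C$ drops by

$$
\delta\log(1/w_j)\ \ge\ \delta\log2\ \ge\ \delta^2/4 .
$$

**Case $i\in B$.** Multiply $w_j$ by $1+t$ and $w_i$ by $1-t$, where $t=\delta/2$. The total weight does not grow, since $w_i\ge w_j$. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we see that $C$ drops by

$$
p_j\log(1+t)+p_i\log(1-t)\ \ge\ \delta t-t^2\ =\ \delta^2/4 . \qquad ∎
$$

## 3. Excess Risk Bound

In this section, we apply the same two moves to several pairs at once. Fix a ranking $\pi$ of $g$, let $S=\{\pi_1,\dots,\pi_s\}$, and let $A$ be a set of $s$ most probable labels. The **top-$s$ regret** is

$$
\Delta=\sum_{y\in A}p_y-\sum_{y\in S}p_y\in[0,1].
$$

With $0\log0=0$, we define $\psi(u)=\frac{1+u}{2}\log(1+u)+\frac{1-u}{2}\log(1-u)$.

**Proposition 3.** *For the loss (2) and $k\le s\le m$, we have $R(g)-R^*\ge\psi(\Delta)\ge\Delta^2/2$.*

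*Proof.* Match the labels $i\in S\setminus A$ bijectively with the labels $j\in A\setminus S$. Every pair has $p_j\ge p_i$, and these differences sum to $\Delta$.

Start from the $(B,w)$ associated with $g$ in the previous proof, and fix $t\in[0,1)$. To each pair, apply the first move if $i\notin B$, and the second move with this $t$ if $i\in B$. The pairs are disjoint, so the result is admissible in (3) and the gains add up. The first move gains at least

$$
(p_j-p_i)\log2\ \ge\ (p_j-p_i)\log(1+t)\ \ge\ p_j\log(1+t)+p_i\log(1-t),
$$

and the second gains exactly the right-hand side. That expression equals

$$
\frac{p_j+p_i}{2}\log(1-t^2)+\frac{p_j-p_i}{2}\log\frac{1+t}{1-t}.
$$

The probabilities of all matched labels sum to at most $1$, and $\log(1-t^2)\le0$. Summing over the pairs therefore gives

$$
R(g)-R^*\ \ge\ \frac{1+\Delta}{2}\log(1+t)+\frac{1-\Delta}{2}\log(1-t).
$$

Let $t\to\Delta$. The second inequality of the proposition follows from $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(1-u^2)\ge1$. ∎

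**Consistency.** Let $\mathcal R(f)=\mathbb E\,L(Y,f(X))$, and let $\mathcal E_s(f)$ be the top-$s$ error of $f$ under any measurable rule for ties. Denote their infima over measurable $f$ by $\mathcal R^*$ and $\mathcal E_s^*$. Both infima can be taken pointwise: at each $x$, select the first $\varepsilon$-optimal vector in an enumeration of $\mathbb Q^m$. Integrating Proposition 3 and applying Jensen's inequality, we get

$$
\mathcal E_s(f)-\mathcal E_s^*\ \le\ \sqrt{2\big(\mathcal R(f)-\mathcal R^*\big)}\qquad\text{for all } k\le s\le m .
$$

For $k=1$, such a bound also follows from Pinsker's inequality, which is the route of [7]. The function $\psi$ appears in the softmax bound of [10], evaluated at the regret divided by $s$. We are not aware of an earlier explicit bound for $k>1$.

## 4. Synthetic Example

We check that the range of $s$ cannot be enlarged. Let $s<k$ and $p=(1,0,\dots,0)$. For $M>0$, consider

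$$
g=(M,\ \underbrace{M+1,\dots,M+1}_{k-1},\ \underbrace{0,\dots,0}_{m-k}).
$$

Then $R(g)=\log\big(1+(m-k)e^{-M}\big)$, which tends to $0=R^*$ as $M\to\infty$. The only possible label is ranked $k$-th, so the top-$s$ error equals $1$ for every $M$, whereas the Bayes error is $0$. Thus the truncated top-$k$ entropy loss satisfies Definition 1 exactly when $s\ge k$.

## 5. Conclusion

We have proved calibration of the softmax and truncated top-$k$ entropy losses by correcting a single misranked pair. If the overrated label is among the $k-1$ discarded ones, it trades places with the underrated label. Otherwise, it gives up a little weight to it. The proof uses neither a Bayes optimal classifier nor the rearrangement inequality, and the same two moves give consistency with an explicit rate.
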